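\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\Lip}{\mathrm{Lip}_L(\R^d)}
\newcommand{\D}{D_\alpha^L}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof that Lipschitz-Regularized $\alpha$-Divergences\\
Are Finite for Every Target Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gu, Katsoulakis, Rey-Bellet and Zhu proved that the Lipschitz-regularized
$\alpha$-divergence between a source with a finite first moment and an arbitrary
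target is finite. We prove this in a few lines from the definitions, by bounding
one integrand below by a function that takes two values. The proof needs no
lemma and no duality theorem, treats all $\alpha$ together, and gives an explicit
bound. The same inequality leads to short proofs of their results on variational
derivatives, power-law tails and finite-sample estimation, the last under weaker
moment assumptions.
\end{abstract}

\section{Introduction}

A generative model is trained by decreasing a divergence between the distribution
$P$ that it produces and a target $Q$. Little is usually known about $Q$. Heavy
tails can make the Wasserstein-1 distance infinite, and a thin support can do the
same to the Kullback--Leibler (KL) divergence. One would like an objective that
is finite whatever the target is.

The Lipschitz-regularized $\alpha$-divergence of \cite{DM,BDKPR} is such an
objective. It is given by
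\begin{equation}\label{eq:def}
\D(P\|Q)=\sup_{\gamma\in\Lip}J(\gamma),\qquad
J(\gamma)=\E_P[\gamma]-\E_Q[f_\alpha^*(\gamma)],
\end{equation}
where $\Lip$ denotes the $L$-Lipschitz functions and $f_\alpha^*$ is recalled in
Section~\ref{sec:background}. The main theorem of Chen et al.\
\cite[Theorem~4.2]{CGKRZ} says that $\D(P\|Q)<\infty$ for every $\alpha\ge1$,
every $P$ with a finite first moment, and every $Q$. Our purpose is to simplify
its proof. We also reprove the results that accompany it.

\begin{itemize}
\item \textbf{Finiteness.} The Lipschitz condition controls $\gamma-\gamma(0)$ but
says nothing about $\gamma(0)$. The proof in \cite{CGKRZ} works to bound the size
of the relevant test functions. We make $\gamma(0)$ cancel instead: on a ball of
$Q$-mass $b$, we replace $f_\alpha^*$ by its supporting line of slope $1/b$. This
is the whole proof of Theorem~\ref{thm:main}. Letting the slope vary with the
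point handles power-law tails (Theorem~\ref{thm:tails}).

\item \textbf{Variational derivatives.} The slopes $0$ and $2/b$ give
$J(\gamma)\le C-|\gamma(0)|$, which leads to maximizers and to the first variation
(Theorem~\ref{thm:variation}).

\item \textbf{Empirical estimation.} After a radial change of variables in the
target, $\D$ satisfies a deterministic Wasserstein-1 stability bound. The sample
complexity then follows from the known rate for that distance
(Theorem~\ref{thm:sample}).
\end{itemize}

Section~\ref{sec:related} compares our arguments with earlier ones, and
Section~\ref{sec:background} fixes notation. The main proof is in
Section~\ref{sec:minimal}. The accompanying results are stated in
Sections~\ref{sec:theory} and~\ref{sec:sample} and proved in the appendices. Two
details of their statements differ from \cite{CGKRZ}; Example~\ref{ex:nonunique}
and Remark~\ref{rem:endpoint} explain why they must.
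Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

\textbf{Lipschitz-regularized divergences.} Dupuis and Mao \cite{DM} introduced
the KL case, and Birrell et al.\ \cite{BDKPR} treated general $f$. Both papers
represent the divergence as an infimal convolution of an $f$-divergence and a
transport cost. This viewpoint is developed in \cite{Terjek,BBKRZ}, and a recent
application to extreme events is \cite{GGZCKR}.

\medskip\noindent
\textbf{Finiteness for arbitrary targets.} The only earlier proof we know is that
of \cite{CGKRZ}. It splits \eqref{eq:def} into one optimization problem on a ball
and another on its complement. For the first, a lemma bounds the test functions
by differentiating along constant shifts, and the KL case has a lemma of its own.
For the second, superlinear growth of $f_\alpha^*$ bounds them on a sphere. From
that paper (see also its Lemma~E.3) we keep the use of the Lipschitz condition on
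a bounded set charged by $Q$. Our use of Young's inequality is the standard
weak-duality step behind the infimal convolution bound of
\cite[Theorem~2.8]{BDKPR}; Remark~\ref{rem:primal} makes the connection precise.

\medskip\noindent
\textbf{First variations.} The derivative formula appears in \cite{DM,GBPRK} under
moment conditions on both measures, and in \cite{CGKRZ} for arbitrary $Q$. Our
compactness step follows \cite{CGKRZ}. We combine it with Danskin's argument for
differentiating a maximum \cite{Danskin} and with the lattice property of
optimizers familiar from \cite{Topkis}. No existence or uniqueness theorem is
imported.

\medskip\noindent
\textbf{Estimation from samples.} Rates for $\D$ were obtained by metric entropy
methods in \cite{CKRZ} on bounded domains and in \cite{CGKRZ} on $\R^d$. Related
bounds for adversarial networks are in \cite{Birrell}. We follow instead the
approach of Rachev and R\"omisch \cite{RR}, who control optimal values by
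Fortet--Mourier metrics. The radial stretching that we use is a variant of the one
in Zolotarev's difference pseudomoments \cite{Zolotarev}. Our one statistical
input is a theorem of Fournier and Guillin \cite{FG}, which \cite{CGKRZ} also
uses, for the samples from $P$.

\section{Background}\label{sec:background}

Fix $L>0$. Write $|\cdot|$ for the Euclidean norm, $B_R=\{x\in\R^d:|x|\le R\}$ and
$M_r(P)=\E_P[|x|^r]$. Let $\CP_r(\R^d)$ consist of the Borel probability measures
with $M_r<\infty$. For $t\ge0$ put
\[
f_\alpha(t)=\frac{t^\alpha-1}{\alpha(\alpha-1)}\quad(\alpha\ne1),\qquad
f_1(t)=t\ln t,\quad f_1(0)=0.
\]
The conjugate is $f_\alpha^*(u)=\sup_{t\ge0}\{tu-f_\alpha(t)\}$. By this definition
we have Young's inequality
\begin{equation}\label{eq:young}
f_\alpha^*(u)\ge tu-f_\alpha(t)\qquad(t\ge0,\ u\in\R).
\end{equation}
The main proof uses nothing else about $f_\alpha^*$.

For the other results we record that
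\begin{equation}\label{eq:conj}
f_1^*(u)=e^{u-1},\qquad
f_\alpha^*(u)=\frac{((\alpha-1)u_+)^{\kappa}}{\alpha}+\frac1{\alpha(\alpha-1)},
\quad \kappa=\frac{\alpha}{\alpha-1}\quad(\alpha>1).
\end{equation}
The constant function $\gamma=f_\alpha'(1)$ has $J(\gamma)=0$, so $\D\ge0$. If
$P\in\CP_1(\R^d)$, then $J(\gamma)\in[-\infty,\infty)$ for all $\gamma\in\Lip$.
For other $P$, the supremum in \eqref{eq:def} is over those $\gamma$ for which no
expression $\infty-\infty$ occurs. On $\CP_1(\R^d)$ we use the Wasserstein-1
distance in its Kantorovich--Rubinstein form: $W_1(\mu,\nu)$ is the supremum of
$\E_\mu[\varphi]-\E_\nu[\varphi]$ over $1$-Lipschitz $\varphi$.

\section{Finiteness and first variation of $\D$}\label{sec:theory}

\subsection{Arbitrary targets}\label{sec:minimal}

\begin{assumption}\label{as:moment}
$P\in\CP_1(\R^d)$, and $Q$ is any Borel probability measure on $\R^d$.
\end{assumption}

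Since the balls $B_R$ exhaust $\R^d$, we can fix $R$ with $b:=Q(B_R)>0$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\alpha\ge1$. Under Assumption~\ref{as:moment},
\begin{equation}\label{eq:main}
\D(P\|Q)\le L\,M_1(P)+LR+b\,f_\alpha(1/b)+(1-b)f_\alpha(0)<\infty.
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma\in\Lip$. Apply \eqref{eq:young} with $t=1/b$ on $B_R$, where
$\gamma\ge\gamma(0)-LR$, and with $t=0$ elsewhere:
\[
f_\alpha^*(\gamma(y))\ge
\begin{cases}
(\gamma(0)-LR)/b-f_\alpha(1/b), & y\in B_R,\\
-f_\alpha(0), & y\notin B_R.
\end{cases}
\]
Integrating against $Q$ gives
\[
\E_Q[f_\alpha^*(\gamma)]\ge\gamma(0)-LR-b\,f_\alpha(1/b)-(1-b)f_\alpha(0).
\]
Subtract this from $\E_P[\gamma]\le\gamma(0)+L\,M_1(P)$. The value $\gamma(0)$
cancels, and \eqref{eq:main} follows.
\end{proof}

\begin{remark}[Generality]
Only \eqref{eq:young} and the finiteness of $f_\alpha(0)$ and $f_\alpha(1/b)$ were
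used. The proof therefore applies to every $f$ that is finite on $[0,\infty)$,
including $f_\alpha$ for $0<\alpha<1$. This contains the extension in
\cite[Remark~2]{CGKRZ}: if $f^*$ is bounded below and superlinear, then
$f(t)=\sup_u\{tu-f^*(u)\}$ is finite for $t\ge0$. The proof also works on any
metric space, with a base point in place of $0$.
\end{remark}

\begin{remark}[Sharpness]
Equality in \eqref{eq:main} occurs in Example~\ref{ex:nonunique} below. The
hypothesis on $P$ cannot be weakened: if $M_1(P)=\infty$, the functions
$L\min\{|x|,N\}$ with $N\to\infty$ show that $\D(P\|\delta_0)=\infty$.
\end{remark}

\begin{remark}[Relation to the primal formula]\label{rem:primal}
The last two terms of the bound \eqref{eq:main} add up to
$(b^{1-\alpha}-1)/(\alpha(\alpha-1))$, or to $\ln(1/b)$ when $\alpha=1$. This is
the unregularized divergence $D_\alpha(\eta\|Q)$ of the conditioned measure
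$\eta=Q(\,\cdot\mid B_R)$. So one can also reach \eqref{eq:main} by inserting this
$\eta$ into the formula $\D(P\|Q)=\inf_\eta\{D_\alpha(\eta\|Q)+L\,W_1(P,\eta)\}$ of
\cite{BDKPR} and estimating $W_1$. A different $\eta$ is inserted for one explicit
pair in \cite[Example~1]{CGKRZ}. The proof above needs neither this formula nor
the quantities in it.
\end{remark}

We turn to the first variation. Changing the slope in the main proof supplies the
compactness that it requires.

\begin{lemma}\label{lem:slope}
Under the hypotheses of Theorem~\ref{thm:main}, for all $s\ge0$ and
$\gamma\in\Lip$,
\begin{equation}\label{eq:slope}
J(\gamma)\le(1-s)\gamma(0)+L\,M_1(P)+sLR+b\,f_\alpha(s/b)+(1-b)f_\alpha(0).
\end{equation}
In particular, $J(\gamma)\le C-|\gamma(0)|$ with $C$ independent of $\gamma$.
\end{lemma}

\begin{proof}
Use $t=s/b$ in place of $t=1/b$ in the preceding proof. For the last assertion,
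take $s=2$ if $\gamma(0)\ge0$ and $s=0$ otherwise.
\end{proof}

The next theorem corresponds to \cite[Theorem~4.3]{CGKRZ} and is proved in
Appendix~\ref{app:variation}.

\begin{theorem}[First variation]\label{thm:variation}
Let $\alpha\ge1$. Under Assumption~\ref{as:moment}, $J$ attains its maximum on
$\Lip$, and there is a pointwise largest maximizer $\hat\gamma$. Every maximizer
$\gamma$ satisfies
\[
\gamma=\hat\gamma\ \text{ on }\supp P,\qquad
f_\alpha^*(\gamma)=f_\alpha^*(\hat\gamma)\ \text{ on }\supp Q.
\]
If $\rho$ is a signed measure with $P+\epsilon_0\rho\in\CP_1(\R^d)$ for some
$\epsilon_0>0$, then
\begin{equation}\label{eq:variation}
\lim_{\epsilon\downarrow0}\frac{\D(P+\epsilon\rho\|Q)-\D(P\|Q)}{\epsilon}
=\int\hat\gamma\dd\rho.
\end{equation}
\end{theorem}

For $\alpha=1$ the maximizer is thus unique on $\supp P\cup\supp Q$. For $\alpha>1$
it is unique on $\supp P$ and at the points of $\supp Q$ where $\hat\gamma>0$.
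Uniqueness on all of $\supp Q$, which is asserted in \cite{CGKRZ}, can fail.

\begin{example}\label{ex:nonunique}
Let $d=1$, $L=1$, $\alpha=2$, $P=\delta_0$ and $Q=\frac12(\delta_0+\delta_3)$. Then
\[
J(\gamma)=\gamma(0)-\tfrac14\gamma(0)_+^2-\tfrac14\gamma(3)_+^2-\tfrac12 .
\]
The maximizers are the $1$-Lipschitz functions with $\gamma(0)=2$ and
$\gamma(3)\in[-1,0]$, and every value in this interval occurs. The maximum is
$\frac12$, which equals the bound \eqref{eq:main} with $R=0$ and $b=\frac12$.
\end{example}

\subsection{Sources and targets with power-law tails}

Here $P$ need not have a first moment.

\begin{assumption}\label{as:tails}
Outside some ball, $P$ and $Q$ have densities $p$ and $q$ that lie between positive
constant multiples of $|x|^{-\beta_1}$ and of $|x|^{-\beta_2}$, respectively, where
$\beta_1,\beta_2>d$.
\end{assumption}

The following combines Theorems~4.5 and~4.6 of \cite{CGKRZ}. It is proved in
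Appendix~\ref{app:tails}.

\begin{theorem}[Finiteness for power-law tails]\label{thm:tails}
Under Assumption~\ref{as:tails}, $D_1^L(P\|Q)<\infty$. For $\alpha>1$,
\[
\D(P\|Q)<\infty\quad\Longleftrightarrow\quad
\beta_1>d+1\ \text{ or }\ \beta_2-\beta_1<\frac{\beta_1-d}{\alpha-1}.
\]
\end{theorem}

\section{Stability implies finite-sample estimation of $\D$}\label{sec:sample}

Let $\alpha>1$ and $\kappa=\alpha/(\alpha-1)$. Define
\[
T(y)=(1+|y|)^{\kappa-1}y,
\]
and write $T_\sharp Q$ for the image of $Q$ under $T$. This map is chosen so that
$f_\alpha^*(\gamma(y))$ is a Lipschitz function of $T(y)$. The next lemma is proved
in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:stability}
For $P,P'\in\CP_1(\R^d)$ and $Q,Q'\in\CP_\kappa(\R^d)$,
\[
|\D(P'\|Q')-\D(P\|Q)|\le L\,W_1(P,P')+C\,W_1(T_\sharp Q,T_\sharp Q'),
\]
where $C$ depends only on $\alpha$, $L$ and upper bounds for $M_1(P)$ and $M_1(Q)$.
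\end{lemma}

Fix $r>d/(d-1)$ if $d\ge3$, and $r>2$ if $d\le2$. Theorem~1 of \cite{FG}, with
transport exponent $1$, states that the empirical measure $\mu_N$ of $N$
independent samples from $\mu\in\CP_r(\R^d)$ satisfies
\begin{equation}\label{eq:FG}
\E\,W_1(\mu_N,\mu)\le c_{d,r}\,M_r(\mu)^{1/r}\,e_d(N),\qquad
e_d(N)=\begin{cases}
N^{-1/2},&d=1,\\ N^{-1/2}\ln(1+N),&d=2,\\ N^{-1/d},&d\ge3.
\end{cases}
\end{equation}

\begin{theorem}[Finite-sample estimation]\label{thm:sample}
Let $P\in\CP_r(\R^d)$ and $Q\in\CP_{\kappa r}(\R^d)$, with empirical measures $P_m$
and $Q_n$. For all $m,n\ge1$,
\begin{equation}\label{eq:sample}
\E\,|\D(P_m\|Q_n)-\D(P\|Q)|\le C_1e_d(m)+C_2e_d(n),
\end{equation}
where $C_1=c_{d,r}L\,M_r(P)^{1/r}$ and
$C_2=c_{d,r}C\,\bigl(\E_Q[(1+|y|)^{\kappa r}]\bigr)^{1/r}$.
\end{theorem}

\begin{proof}
The measure $T_\sharp Q_n$ is an empirical measure of $T_\sharp Q$, and
$|T(y)|\le(1+|y|)^\kappa$. Take $(P',Q')=(P_m,Q_n)$ in Lemma~\ref{lem:stability}
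and apply \eqref{eq:FG} to $P$ and to $T_\sharp Q$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem~5.1 and Propositions~E.5, E.6]{CGKRZ} imply ours
with $r=3$, and the rates agree. For $d\ge3$ that paper requires moments of order
above $2d\kappa$ for $P$ and above $2d(\kappa+1)$ for $Q$. When $d=3$ and
$\alpha=2$, these thresholds are $12$ and $18$, while ours are $3/2$ and $3$.
\end{remark}

\begin{remark}\label{rem:endpoint}
In \cite[Theorem~5.1]{CGKRZ}, $C_1$ is expressed through $M_{d/(d-1)}(P)$, by
applying \eqref{eq:FG} at an exponent that \cite{FG} excludes. We use a higher
moment because a bound on $M_{d/(d-1)}(P)$ alone does not control $C_1$. This is
shown in Appendix~\ref{app:sample}.
\end{remark}

\section{Conclusions and discussion}\label{sec:conclusion}

The only property of the target needed for finiteness is that some ball has
positive mass, and one supporting line of $f_\alpha^*$ turns that property into a
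bound. Other supporting lines give the a priori estimates behind the first
variation and the sample complexity. We have not revisited the results of
\cite{CGKRZ} on submanifolds and group symmetry. We do not claim that the moment
condition on $Q$ in Theorem~\ref{thm:sample} is optimal, and it would be
interesting to find the weakest one.

\appendix

\section{Proof of Theorem~\ref{thm:variation}}\label{app:variation}

\begin{proof}
Write $D=\D(P\|Q)$, and let $S$ be the set of maximizers.

\emph{1. Compactness.} Suppose $J(\gamma_k)\to D$. By Lemma~\ref{lem:slope}, the
sequence $\gamma_k(0)$ is bounded, so $|\gamma_k(x)|\le C+L|x|$. By the
Arzel\`a--Ascoli theorem, a subsequence converges pointwise to some
$\gamma\in\Lip$. Along it, dominated convergence gives
$\int\gamma_k\dd\mu\to\int\gamma\dd\mu$ for every finite signed measure $\mu$ with
a finite first moment. Taking $\mu=P$, and applying Fatou's lemma to
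$f_\alpha^*(\gamma_k)\ge0$, we get $J(\gamma)\ge D$. So $\gamma\in S$.

\emph{2. Comparing maximizers.} Let $\gamma_1,\gamma_2\in S$. Their average cannot
have a larger value of $J$, so the midpoint convexity inequality for $f_\alpha^*$
at $\gamma_1(y),\gamma_2(y)$ is an equality for $Q$-almost every $y$. By
\eqref{eq:conj}, equality means that the two values coincide, or that $\alpha>1$
and both are nonpositive. Hence $f_\alpha^*(\gamma_1)=f_\alpha^*(\gamma_2)$
$Q$-almost everywhere. It follows that $\E_P[\gamma]$ is the same for all
$\gamma\in S$.

The pointwise maximum and minimum of $\gamma_1,\gamma_2$ are $L$-Lipschitz, and
\[
J(\gamma_1\vee\gamma_2)+J(\gamma_1\wedge\gamma_2)=J(\gamma_1)+J(\gamma_2)=2D.
\]
So both lie in $S$. They therefore have the same $P$-mean, which says that
$\E_P|\gamma_1-\gamma_2|=0$. By continuity, $\gamma_1=\gamma_2$ on $\supp P$ and
$f_\alpha^*(\gamma_1)=f_\alpha^*(\gamma_2)$ on $\supp Q$.

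By Step~1, some $\hat\gamma\in S$ has the largest mean under the standard Gaussian
measure. For $\gamma\in S$, the function $\gamma\vee\hat\gamma\in S$ cannot have a
larger mean. By continuity, $\gamma\le\hat\gamma$ everywhere.

\emph{3. The derivative.} The hypothesis implies that $\rho$ has total mass zero
and a finite first moment, and that $P+\epsilon\rho\in\CP_1(\R^d)$ for
$0<\epsilon\le\epsilon_0$. Let $\gamma_\epsilon$ be a maximizer for
$D_\epsilon=\D(P+\epsilon\rho\|Q)$. Then
\begin{equation}\label{eq:sandwich}
D+\epsilon\int\hat\gamma\dd\rho\ \le\ D_\epsilon
=J(\gamma_\epsilon)+\epsilon\int\gamma_\epsilon\dd\rho
\ \le\ D+\epsilon\int\gamma_\epsilon\dd\rho .
\end{equation}
Since $\rho$ has mass zero, $|\int\gamma_\epsilon\dd\rho|\le L\int|x|\dd|\rho|$.
Thus \eqref{eq:sandwich} gives $J(\gamma_\epsilon)\to D$. By Step~1, every sequence
$\epsilon\downarrow0$ has a subsequence along which
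$\int\gamma_\epsilon\dd\rho\to\int\gamma\dd\rho$ for some $\gamma\in S$. By Step~2,
\[
\epsilon_0\int(\hat\gamma-\gamma)\dd\rho
=\int(\hat\gamma-\gamma)\dd(P+\epsilon_0\rho)\ge0 .
\]
Hence $\limsup_{\epsilon\downarrow0}\int\gamma_\epsilon\dd\rho\le\int\hat\gamma\dd\rho$,
and \eqref{eq:sandwich} yields \eqref{eq:variation}.
\end{proof}

\section{Proof of Theorem~\ref{thm:tails}}\label{app:tails}

As in \cite{CGKRZ}, sufficiency compares the tails through the unregularized
divergence, and necessity tests powers of $|x|$. Here one power covers all cases.

\begin{proof}
Choose $R\ge1$ so that $Q(B_R)>0$ and the density bounds hold outside $B_R$.

\emph{1. Sufficiency.} If $\beta_1>d+1$, then $P\in\CP_1(\R^d)$ and
Theorem~\ref{thm:main} applies. For the other cases, let $h=P(B_R)/Q(B_R)$ on $B_R$
and $h=p/q$ outside. Then $f_\alpha(h)$ is $Q$-integrable. Indeed, outside $B_R$,
\[
|f_1(h)|\,q\le C|x|^{-\beta_1}(1+\ln|x|),\qquad
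h^\alpha q\le C|x|^{(\alpha-1)(\beta_2-\beta_1)-\beta_1},
\]
and for $\alpha>1$ the last exponent is below $-d$ by hypothesis.

Let $\gamma\in\Lip$ with $\E_Q[f_\alpha^*(\gamma)]<\infty$; no other $\gamma$
contributes to the supremum. The measures $P$ and $hQ$ coincide outside $B_R$. They
give equal mass to $B_R$, where $\gamma$ varies by at most $2LR$. Together with
\eqref{eq:young} for $t=h$, this gives
\[
\E_P[\gamma]\le2LR+\E_Q[h\gamma]\le2LR+\E_Q[f_\alpha(h)]+\E_Q[f_\alpha^*(\gamma)].
\]
So $\D(P\|Q)\le2LR+\E_Q[f_\alpha(h)]<\infty$.

\emph{2. Necessity.} Let $\alpha>1$ and suppose both conditions fail. Then
$a=\beta_1-d\in(0,1]$ and $\beta_2-d\ge a\kappa$. For $N>R$, the bounded function
$u_N(x)=(\min\{\max\{|x|,1\},N\})^a$ is $1$-Lipschitz. In polar coordinates, with
positive constants independent of $N$,
\begin{align*}
\E_P[u_N]&\ge c\int_R^N\frac{\mathrm{d}t}{t}=c\ln(N/R),\\
\E_Q[u_N^\kappa]&\le R^{a\kappa}+C\int_R^N\frac{\mathrm{d}t}{t}
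+CN^{a\kappa}\int_N^\infty\frac{\mathrm{d}t}{t^{1+a\kappa}}=C\ln(N/R)+O(1).
\end{align*}
By \eqref{eq:conj}, for fixed $\tau\in(0,L]$ we get
$J(\tau u_N)\ge(c\tau-C'\tau^\kappa)\ln(N/R)-O(1)$, with $C'$ independent of
$\tau$. Since $\kappa>1$, the coefficient is positive for small $\tau$. Letting
$N\to\infty$ gives $\D(P\|Q)=\infty$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:sample}}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Replacing $P'$ by $P$ changes the objective by at most $L\,W_1(P,P')$ for every
$\gamma$. So we may assume $P'=P$. Put $W=W_1(T_\sharp Q,T_\sharp Q')$ and
$w(y)=(1+|y|)^{\kappa-1}$. In the identity
\[
\langle T(y)-T(z),\,y-z\rangle
=\tfrac12\bigl(w(y)+w(z)\bigr)|y-z|^2+\tfrac12\bigl(w(y)-w(z)\bigr)\bigl(|y|^2-|z|^2\bigr)
\]
the last term is nonnegative. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:T}
|T(y)-T(z)|\ge\tfrac12\bigl(w(y)+w(z)\bigr)|y-z|\ge|y-z|.
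\end{equation}
The map $T$ is a bijection of $\R^d$, and \eqref{eq:T} shows that $|T^{-1}|$ is
$1$-Lipschitz. Hence $M_1(Q')\le M_1(Q)+W$. By Markov's inequality, both $Q$ and
$Q'$ give mass at least $\frac12$ to $B_R$, where $R=2M_1(Q)+2\max\{1,W\}$. Since
$f_\alpha$ is increasing, \eqref{eq:slope} gives, for either target,
\begin{equation}\label{eq:both}
J(\gamma)\le(1-s)\gamma(0)+L\,M_1(P)+sLR+f_\alpha(2s).
\end{equation}

If $W\ge1$, take $s=1$. Both divergences lie in $[0,CW]$, which proves the claim.

If $W<1$, then $R=2M_1(Q)+2$. Taking $s=2$ in \eqref{eq:both} shows that
$J(\gamma)<0$ whenever $\gamma(0)>A:=L\,M_1(P)+2LR+f_\alpha(4)$. A constant
function has $J=0$, so both suprema may be restricted to $\gamma(0)\le A$. As
$A\ge L$, such functions satisfy $\gamma(y)\le A(1+|y|)$. The derivative
$(f_\alpha^*)'(u)=((\alpha-1)u_+)^{\kappa-1}$ is nonnegative and nondecreasing.
With $K=L((\alpha-1)A)^{\kappa-1}$, the mean value theorem and \eqref{eq:T} give
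\[
|f_\alpha^*(\gamma(y))-f_\alpha^*(\gamma(z))|
\le K\max\{w(y),w(z)\}\,|y-z|\le2K\,|T(y)-T(z)|.
\]
Thus $f_\alpha^*\circ\gamma\circ T^{-1}$ is $2K$-Lipschitz. The two objectives
differ by at most $2KW$ at each such $\gamma$, and so do their suprema.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:endpoint}]
Take $d\ge3$, $\alpha=2$, $L=1$, and $Q=P$ with a compactly supported density $p$.
Then $\D(P\|P)=0$, by \eqref{eq:young} with $t=1$. Suppose \eqref{eq:sample} holds
with some constants $C_1,C_2$. Letting $n\to\infty$ and using
Lemma~\ref{lem:stability}, we get $\E\,\D(P_m\|P)\le C_1m^{-1/d}$.

Fix $k>0$. Let $\varphi(y)$ be the smaller of $km^{-1/d}$ and the distance from $y$
to the $m$ sample points. Since $f_2^*(u)\le(u^2+1)/2$, the test function
$1-\varphi$ gives $\D(P_m\|P)\ge\E_P[\varphi]-\frac12k^2m^{-2/d}$. Let $B(y,t)$ be
the ball with center $y$ and radius $t$, and $\omega_d$ the volume of $B_1$. By
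Lebesgue differentiation and bounded convergence,
\[
m^{1/d}\,\E\,\E_P[\varphi]
=\int p(y)\int_0^k\bigl(1-P(B(y,tm^{-1/d}))\bigr)^m\dd t\dd y
\longrightarrow\int p(y)\int_0^ke^{-\omega_dp(y)t^d}\dd t\dd y .
\]
Letting $k\to\infty$ shows that $C_1\ge c_d\int p^{1-1/d}$ with $c_d>0$.

For large $N$, take $p(y)=|y|^{-d^2/(d-1)}/\ln N$ on $1<|y|<N$, and spread the
remaining mass uniformly on $B_1$. Then $M_{d/(d-1)}(P)\le1+d\omega_d$, whereas
$\int p^{1-1/d}\ge d\omega_d(\ln N)^{1/d}\to\infty$.
\end{proof}

\end{document}
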